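# Double Index Models with More Responses than Observations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In a double index model, a few linear combinations of $q$ responses depend on a few linear combinations of $p$ covariates. We determine what can be learned when the sample size $n$ may be far below $q$, so that the response indices cannot be estimated. Our exact results assume that the response is a bounded signal in an unknown subspace of fixed dimension, plus standard normal noise. The answer is given by tree moments, which are conditional means of products of response inner products along a tree. Two links whose tree moments first differ at $w$ edges can be distinguished if $n\gg q^{w/(w+1)}$, and cannot if $n\ll q^{w/(w+1)}$. For standard normal covariates and a Lipschitz link, the minimax squared error for the covariate subspace has order $\min\{1,(p/n)(1+q/n)^W\}$, where $W$ is the number of edges needed to reveal all covariate indices. Every positive integer $W$ occurs. If no finite $W$ exists, order $q$ observations are necessary. The rate is attained by extracting response indices sequentially, in time linear in $nq$ and exponential in $p$.

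*Key words:* canonical correlation analysis, double single index model, minimax rate, phase transition, sufficient dimension reduction

## 1. Introduction

Many studies record a long vector of outcomes on a modest number of subjects and ask which characteristics of the subjects influence it. Canonical correlation analysis (Hotelling, 1936) answers with pairs of linear combinations of the response $Y\in\mathbb R^q$ and the covariate $X\in\mathbb R^p$. Nonlinear versions were developed by Li *et al.* (2003), Xia (2008) and Iaci *et al.* (2016). Chen & Ma (2017) introduced the double single index model and constructed locally efficient estimators for fixed $p$ and $q$. They asked how several pairs of indices could be extracted exhaustively, perhaps one after another, with the link left unspecified. They also proposed studying a stronger model, in which the response index carries all of the dependence. One of their intended applications is gene expression, where $q$ usually far exceeds $n$.

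We study exhaustive extraction in that regime. Specifically, let

$$Y=AU+\epsilon,\qquad U\mid X\sim\eta(\cdot\mid B^{\mathrm T}X).\tag{1}$$

Here $A\in\mathbb R^{q\times r}$ and $B\in\mathbb R^{p\times d}$ have orthonormal columns, the signal $U$ is bounded, and $\epsilon\sim N(0,I_q)$ is independent of $(X,U)$. We call the conditional law $\eta$ the *link*. The response depends on $X$ only through $B^{\mathrm T}X$, and $X$ is independent of $Y$ given $A^{\mathrm T}Y$. Thus (1) is a multi-index form of the stronger model, with a normal nuisance component.

When $n=o(q)$, the matrix $A$ cannot be estimated, but the column space of $B$ sometimes can. For a scalar response, its optimal squared error has order $p/n$ (Lin *et al.*, 2021). For linear signals, Cai & Zhang (2018) obtained separate optimal rates for left and right singular subspaces, and their rate reads $p/n+pq/n^2$ in our notation. So for fixed $p$, an index that moves the mean is visible from about $q^{1/2}$ observations. By contrast, detecting a centred variance component in an unknown direction takes order $q$ observations (El Alaoui & Jordan, 2018). We know of no theory for general links when $q$ grows.

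We show that infinitely many regimes lie between these two, and we identify the regime of each link. The relevant quantities are the conditional means of $\prod_{\{i,j\}\in T}Y_i^{\mathrm T}Y_j$, where $T$ is a tree whose vertices are observations. In model (1), with any covariate distribution, a difference between two links becomes detectable at $n\asymp q^{w/(w+1)}$, where $w$ is the number of edges of the smallest tree that registers it (Theorem 1). For standard normal covariates and a Lipschitz link, the minimax squared error for the column space of $B$ has order

$$\min\Big\{1,\ \frac pn\Big(1+\frac qn\Big)^{W}\Big\}.$$

Here $W$ is the number of edges needed to reveal all covariate indices. The case $W=\infty$ is also determined (Theorem 3). The lower bounds hold for all procedures, whatever their computing time. The upper bound needs neither normal noise nor a low-dimensional signal, provided that moment and signal conditions hold (Theorem 2).

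For illustration, suppose that $p$ is fixed and one covariate index changes only the variance of a latent expression factor. If the factor has conditional mean zero, order $q$ subjects are needed to find this index. If another index moves the mean of the factor, the threshold falls to $q^{2/3}$. The mean effect supplies an estimate of the response index that is almost orthogonal to the truth, yet accurate enough to expose the variance effect.

Several ingredients have precedents. Kong & Valiant (2018) used products of inner products along paths to estimate explained variance from fewer observations than dimensions. Trees also arise in the analysis of message passing (Montanari & Wein, 2025), and Rush *et al.* (2023) studied low-degree tests between two planted models. Our last estimation step uses the Fourier form of Stein's identity, as in Zhu & Zeng (2006); see also Yuan *et al.* (2023). For scalar responses, iterative extraction of covariate indices is studied by Diakonikolas *et al.* (2025) and surveyed by Bruna & Hsu (2025). Our lower bound uses the cavity method for spiked matrices (El Alaoui & Jordan, 2018; Lelarge & Miolane, 2019). The difficulty here is that both hypotheses are typically far from pure noise, so their distance must be controlled to an arbitrarily high power of $n/q$.

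## 2. Methodology

Throughout, $r$, $d$ and the link are fixed, while $n$, $p$ and $q\ge r$ vary. Let $T$ be a tree on the vertices $0,\dots,w$, so that it has $w$ edges, and attach an independent observation to each vertex. The *tree moment* of $T$ is

$$G_T(x_0,\dots,x_w)=E\Big(\prod_{\{i,j\}\in T}Y_i^{\mathrm T}Y_j\ \Big|\ X_0=x_0,\dots,X_w=x_w\Big).\tag{2}$$

In model (1), it depends on neither $A$ nor $q$ (Lemma 1). A sample contains about $n^{w+1}$ copies of the product in (2), each with variance of order $q^w$. This suggests the effective sample size

$$N_w=n(1+q/n)^{-w}.$$

Our first result shows that no other statistic improves on the resulting threshold. It needs no covariate indices, so we take $B=I_p$ and allow any fixed distribution of $X$. For two links $\eta_0$ and $\eta_1$, let $\mathcal R_{n,q}$ be the infimum, over tests between them, of the sum of the two error probabilities, each maximized over $A$.

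**Theorem 1.** *Let $\eta_0,\eta_1$ be bounded links in model (1), with the same covariate distribution. Let $w$ be the smallest number of edges of a tree whose two moments differ with positive probability, and put $w=\infty$ if there is none.*

*(i) If $w<\infty$, then $\mathcal R_{n,q}\to0$ when $n/q^{w/(w+1)}\to\infty$, and $\mathcal R_{n,q}\to1$ when $n/q^{w/(w+1)}\to0$.*

*(ii) If $w=\infty$, then $\mathcal R_{n,q}\to1$ when $n/q\to0$.*

Tree moments can be computed by extracting response indices in sequence. A *labelled tree* $\tau$ is a rooted tree with a function of $x$ attached to each vertex. Suppose that the root has label $g$, and that its removal leaves the branches $\tau_1,\dots,\tau_l$. Define recursively

$$h_\tau(y)=\prod_{k=1}^l a_{\tau_k}^{\mathrm T}y,\qquad a_\tau=E\{g(X)h_\tau(Y)Y\}.\tag{3}$$

A single vertex gives the ordinary regression direction $E\{g(X)Y\}$. Each later direction is a cross moment of $Y$ with a product of indices already found. If $T$ is the underlying tree and $g_i$ are its labels, then

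$$E\{g(X)h_\tau(Y)\}=E\Big\{G_T(X_0,\dots,X_w)\prod_i g_i(X_i)\Big\}.\tag{4}$$

Now suppose that $X\sim N(0,I_p)$ and that $Y$ is independent of $X$ given $B^{\mathrm T}X$. Take labels of the form $g_t(x)=\cos(t^{\mathrm T}x)+\sin(t^{\mathrm T}x)$. Integration by parts in the directions orthogonal to $B$ shows that

$$\mu_\tau=E[h_\tau(Y)\{Xg(X)-\nabla g(X)\}]\in\operatorname{span}(B).\tag{5}$$

This remains true when $h_\tau$ is replaced by any square integrable function of $Y$. A poorly estimated response index therefore weakens the signal in (5) but causes no bias in its direction.

The estimator uses $d$, an integer $\bar w$ and a number $\delta>0$. Let $\mathcal T$ be a $\delta$-net, with at most $(1+2\delta^{-2})^p$ points, of the ball of radius $1/\delta$ in $\mathbb R^p$. The *candidates* are all labelled trees with between 1 and $\bar w$ edges and labels $g_t$, $t\in\mathcal T$. Split the sample into $\bar w+2$ equal batches.

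1. In each candidate, give the non-root vertices distinct batches among the first $\bar w$. Work upwards from the leaves in (3), replacing each expectation by the average over the batch of that vertex. Put
$$D_\tau=\prod_k|\hat a_{\tau_k}|,\qquad Z_\tau=D_\tau^{-1}\hat h_\tau(Y)\{Xg(X)-\nabla g(X)\},$$
with $Z_\tau=0$ if $D_\tau=0$.
2. On the next batch, estimate the mean of each $Z_\tau$ by the median-of-means rule in Appendix A.2. Select the $d$ candidates whose estimates form the $p\times d$ matrix with the largest least singular value.
3. Average the selected $Z_\tau$ over the last batch. Let $\hat P$ be the projection onto a $d$-dimensional space containing these averages.

We use the loss $L(\hat P,B)=\|\hat P-BB^{\mathrm T}\|_F^2$. The following conditions, in which $K\ge1$ is a constant, do not assume model (1).

* (C1) $X\sim N(0,I_p)$, and $Y$ is independent of $X$ given $B^{\mathrm T}X$.
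* (C2) $E|a^{\mathrm T}Y|^{4\bar w}\le K$ for every unit vector $a$.
* (C3) Some $d$ trees with at most $w$ edges, and labels $g_t$ with $|t|\le K$, give a matrix of vectors $\mu_\tau$ with least singular value at least $1/K$.

**Theorem 2.** *Under (C1)–(C3) with $w\le\bar w$, and for $\delta\le\delta_0(K,d,\bar w)$,*
$$E\,L(\hat P,B)\le C\,p/N_w,$$
*where $C$ depends only on $K,d,\bar w$ and $\delta$.*

The estimator does not use $w$, so it adapts to the smallest value for which (C3) holds. We next show that its rate is optimal for each individual link in model (1).

Regard the tree moments as functions of $v_i=B^{\mathrm T}x_i$. Let $\mathcal S_w\subset\mathbb R^d$ be the smallest subspace such that every tree moment with at most $w$ edges depends on the $v_i$ only through their projections onto $\mathcal S_w$. Put $\mathcal S_0=\{0\}$. The *order* of the link is

$$W=\inf\{w:\mathcal S_w=\mathbb R^d\}\in\{1,2,\dots,\infty\}.$$

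We impose one further condition, whose second part says that no covariate index is redundant.

* (C4) The map $v\mapsto\eta(\cdot\mid v)$ is Lipschitz in the Wasserstein-1 distance, and is not invariant under all translations along any nonzero direction.

Let $\mathcal M_{n,p,q}=\inf_{\hat P}\sup_{A,B}E\,L(\hat P,B)$, where the estimators may use knowledge of the link.

**Theorem 3.** *Assume model (1), $X\sim N(0,I_p)$, $p>d$ and (C4). The following statements hold with constants that depend only on the link.*

*(i) If $W<\infty$, then*
$$\mathcal M_{n,p,q}\asymp\min\Big\{1,\frac pn\Big(1+\frac qn\Big)^W\Big\}.$$
*Steps 1–3 attain this order for any fixed $\bar w\ge W$ and any sufficiently small fixed $\delta$.*

*(ii) If $W=\infty$, then $\mathcal M_{n,p,q}\asymp1$ for $n\le cq$, and $\mathcal M_{n,p,q}\asymp\min(1,p/n)$ for $n\ge Cq$.*

*(iii) For every $B$ and every unit vector $\hat a$ computed from the data, there is an $A$ with $E|A^{\mathrm T}\hat a|^2\le C(n/q+q^{-1/2})$.*

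For finite $W$, consistent estimation is thus possible exactly when

$$n\gg p+(pq^W)^{1/(W+1)}.$$

This range includes sample sizes at which, by (iii), no response index can be recovered even approximately.

Steps 1–3 take $nq\,e^{O(p)}$ operations, which is linear in the size of the data for fixed $p$. For large $p$, the search over the net can be avoided once the effective sample size exceeds a power of $p$.

**Corollary 1.** *In the setting of Theorem 3(i), there are a constant $k$, depending on the link, and an estimator computable in time polynomial in $(n,p,q)$, whose loss is $O_P(p/N_W)$ uniformly in $(A,B)$ whenever $N_W/p^k\to\infty$.*

## 3. Examples

### 3.1. Computing the order

The order can be read from the conditional moments of $U$. Define $f_\tau\in\mathbb R^r$ like $a_\tau$ in (3), with $U$ in place of $Y$ and arbitrary bounded labels. Let $\mathcal U_s$ be the span of the $f_\tau$ over trees with at most $s$ vertices, and put $\mathcal U_\infty=\bigcup_s\mathcal U_s$.

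Rotate $U$ so that each $\mathcal U_s$ is spanned by coordinate vectors. Give coordinate $j$ the *weight* $\omega_j=\inf\{s:e_j\in\mathcal U_s\}$. For a multi-index $\kappa$, write

$$M_\kappa=E(U^\kappa\mid X),\qquad \omega\cdot\kappa=\sum_j\omega_j\kappa_j,$$

with the convention $0\cdot\infty=0$.

**Proposition 1.** *(i) In the setting of Theorem 3, $\mathcal S_w$ is the smallest subspace through which all $M_\kappa$ with $\omega\cdot\kappa\le w$ depend on $v$.*

*(ii) In the setting of Theorem 1, $w=\infty$ if and only if the projections of $U$ onto the respective spaces $\mathcal U_\infty$ have the same conditional law under the two links, up to a fixed orthogonal transformation.*

Part (ii) and Theorem 1 describe how much of the conditional distribution is accessible from $o(q)$ observations. Two links can be distinguished along some sequence $n=o(q)$ exactly when they differ on the part of the signal that the recursion (3) reaches.

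### 3.2. Three models

Write $V=B^{\mathrm T}X$, and let $\Phi$ be the standard normal distribution function.

*Model I: one pair of indices.* Let $r=d=1$. If $E(U\mid V)$ is not constant, then $W=1$ and the rate is that of linear canonical analysis. If $E(U\mid V)=0$, every tree moment of $U$ vanishes at a leaf, so $W=\infty$.

*Model II: one response index.* Let $r=1$ and $E(U\mid V)\not\equiv0$. Then $\omega_1=1$, and $\mathcal S_w$ is the central $w$th moment subspace of Yin & Cook (2002). For fixed $p$, indices that first enter the mean, the variance, the third moment and the fourth moment have thresholds $q^{1/2}$, $q^{2/3}$, $q^{3/4}$ and $q^{4/5}$.

To obtain any prescribed order $w$, take laws $\nu_0,\nu_1$ on $[1,2]$ whose moments first differ at order $w$, and set

$$U=\sum_{j<d}\sin V_j+\xi,\qquad \xi\mid V\sim\Phi(V_d)\nu_1+\{1-\Phi(V_d)\}\nu_0.$$

Then $W=w$. Hence, for every $d$ and $w$, the bound in Theorem 2 is also minimax over (C1)–(C3) when $K$ is large enough.

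*Model III: a chain of response indices.* Let $r\ge2$, let $\xi_1,\dots,\xi_r$ be independent random signs, and set

$$U_1=\sin V_1+\xi_1,\qquad U_j=\xi_{j-1}+\xi_j\quad(1<j<r),\qquad U_r=\xi_{r-1}+\Phi(V_2)\xi_r.$$

Induction gives $\mathcal U_j=\operatorname{span}(e_1,\dots,e_j)$, so $\omega_j=j$. The lightest moment involving $V_2$ is $E(U_r^2\mid V)$, and therefore $W=2r$. Although $V_2$ acts on a variance, the procedure reaches it by extracting $r$ response indices, each from its predecessor. Theorem 3 shows that no method avoids the resulting cost of $q^{2r/(2r+1)}$ observations.

## 4. Discussion

In model (1), sequential extraction is exhaustive for the covariate indices whenever any method can be so with $n=o(q)$. It is also rate optimal, although the response indices that it uses are inconsistent.

The exact results use a bounded signal and isotropic normal noise, and the estimation rates also use normal covariates. Theorem 2 leaves the response distribution free apart from (C2) and (C3). It does require $B^{\mathrm T}X$ to be sufficient for the whole response, which the original model of Chen & Ma (2017) does not.

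Two questions remain open. One is the sharp constant in Theorem 3, which would play the role of an efficiency bound when $q\gg n$. The other is the best exponent in Corollary 1. Some computational price is to be expected, since there is evidence for one even with a scalar response (Damian *et al.*, 2024).

## Appendix

Constants $c$ and $C$ never depend on $n,p,q,A$ or $B$. In model (1), we take $K\ge1$ with $|U|\le K$.

### A.1. Tree moments and weights

Define $F_T$ as in (2), with $U$ in place of $Y$.

**Lemma 1.** *In model (1), $G_T-F_T$ is a sum of products of moments $F_{T'}$ of trees with fewer edges. The form of this sum depends only on $T$.*

*Proof.* At each end of each edge, write $Y_i=AU_i+\epsilon_i$ and expand. Wick's formula pairs the noise ends at each vertex. The pairings join the edges of $T$ into edge-disjoint paths, and a path from $i$ to $j$ contributes $U_i^{\mathrm T}A^{\mathrm T}AU_j=U_i^{\mathrm T}U_j$. Because $T$ has no closed trail, no path closes up, and the pairs $\{i,j\}$ form a forest. This forest has fewer edges than $T$ unless no noise end was chosen. Its conditional mean factorizes over its components. ∎

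By induction on the number of edges, $F_T$ may replace $G_T$ in the definitions of $w$ and $\mathcal S_w$.

Call $\omega\in[1,\infty]^r$ *admissible* for a link if

$$M_{\kappa+e_j}=0\ \text{ almost surely whenever }\ \omega_j>1+\omega\cdot\kappa.\tag{6}$$

The weights of Section 3.1 are admissible. Indeed, each $e_i$ of finite weight is a linear combination of vectors $f_\tau$ with at most $\omega_i$ vertices. Hence $E\{g(X)U^\kappa U\}\in\mathcal U_{1+\omega\cdot\kappa}$ for every bounded $g$ when $\omega\cdot\kappa<\infty$. Replacing every $\omega_j$ by $\min(\omega_j,b)$, with $b\ge1$, preserves (6).

**Lemma 2.** *Suppose that two bounded links have the same moments for all trees with fewer than $w\le\infty$ edges. After an orthogonal transformation of each signal, there is an $\omega$, admissible for both links, such that their moments $M_\kappa$ agree whenever $\omega\cdot\kappa<w$.*

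*Proof.* If $\tau$ and $\tau'$ each have at most $w/2$ vertices, then $f_\tau^{\mathrm T}f_{\tau'}$ is an integrated moment of the tree formed by joining their roots. That tree has fewer than $w$ edges. These vectors therefore have the same Gram matrix under both links, and an orthogonal transformation makes them coincide. Rotate further, as in Section 3.1, while keeping them equal.

Call $j$ *light* if $\omega_j$ is finite and at most $w/2$. The light coordinates and their weights are common to both links. Cap all weights at $(w+1)/2$. This gives a common admissible $\omega$, in which every other coordinate has weight $(w+1)/2$.

Let $\omega\cdot\kappa<w$. If $\kappa$ involves only light coordinates, then $E\{g(X)U^\kappa\}$ is the same linear combination, under both links, of integrated moments of trees with at most $\omega\cdot\kappa$ edges. So the two versions of $M_\kappa$ agree. Otherwise $w<\infty$ and $\kappa=\kappa'+e_j$, with $\omega_j=(w+1)/2$ and $\omega\cdot\kappa'<(w-1)/2$. Both versions then vanish by (6). ∎

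*Proof of Proposition 1.* Integrating $F_T$ against labels at the non-root vertices gives $E(\prod_k f_{\tau_k}^{\mathrm T}U\mid X)$. Over trees with at most $w$ edges, these functions have the same linear span as the $M_\kappa$ with $0<\omega\cdot\kappa\le w$. Any vertex can serve as the root, so (i) follows.

If all tree moments agree, the proof of Lemma 2 shows that all conditional moments of the projected signals agree. These signals are bounded, so their conditional laws agree. Conversely, induction in (3) shows that projecting $U$ onto $\mathcal U_\infty$ changes no $f_\tau$, and hence no tree moment. ∎

### A.2. Upper bounds

Put $\lambda=1+q/n$, so that $N_s=n\lambda^{-s}$.

**Lemma 3.** *Assume (C2). Let $\tau$ have $s\le\bar w$ edges and labels with bounded fourth moments, and let $(X,Y)$ be a new observation. Then $ED_\tau^2\le C\lambda^s$. Both $E\{g(X)\hat h_\tau(Y)\mid\hat h_\tau\}$ and the average of $g\hat h_\tau$ over a further batch are unbiased for (4), with variance at most $C/N_s$.*

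*Proof.* We use induction on $s$, and prove at the same time that, for $s<\bar w$,

$$E\hat a_\tau=a_\tau,\qquad |a_\tau|\le C,\qquad \operatorname{cov}(\hat a_\tau)\preceq CN_s^{-1}I_q.\tag{7}$$

Let branch $k$ have $s_k$ vertices, so that $\sum_ks_k=s$. The errors $\hat a_{\tau_k}-a_{\tau_k}$ are independent and centred, with covariance at most $C\lambda^{s_k-1}n^{-1}I_q$. This gives unbiasedness. It also gives $E|\hat a_{\tau_k}|^2\le C\lambda^{s_k}$, and so $ED_\tau^2\le C\lambda^s$.

By Hölder's inequality, the multilinear form $H(b_1,\dots,b_l)=E\{g(X)\prod_kb_k^{\mathrm T}Y\}$ is bounded by $C\prod_k|b_k|$. A $j$-linear form on $\mathbb R^q$ with such a bound has squared Frobenius norm at most $Cq^{j-1}$, as is seen by fixing $j-1$ of its indices. Expand $H(\hat a_{\tau_1},\dots,\hat a_{\tau_l})$ into orthogonal terms according to the set $J$ of arguments that carry an error. Its variance is then at most

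$$C\sum_{J\ne\emptyset}q^{|J|-1}\prod_{k\in J}\frac{\lambda^{s_k-1}}n\le\frac{C\lambda^{s}}n.$$

Averaging over a further batch adds at most $C\,ED_\tau^2/n\le C/N_s$. The same calculation, with $g(X)b^{\mathrm T}Y$ in place of $g(X)$ for a unit vector $b$, proves (7). The argument includes the initial case $s=0$. ∎

*Proof of Theorem 2.* We first specify the rule in Step 2, which is a standard one (Lugosi & Mendelson, 2019). Take a $1/2$-net $\mathcal V$ of the unit sphere with at most $5^p$ points. Let $k\ge2$ be the least integer such that $e^k$ exceeds $5^p$ times the number of candidates. Then $k\le Cp$. Divide the batch into $k$ equal blocks; if it is too small for this, the asserted bound is trivial. For $b\in\mathcal V$, let $m_{\tau,b}$ be the median of the block averages of $b^{\mathrm T}Z_\tau$. Let $\hat z_\tau$ minimize $\max_{b\in\mathcal V}|b^{\mathrm T}z-m_{\tau,b}|$ over $z$.

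Condition on Step 1. Then $z_\tau=EZ_\tau$ lies in $\operatorname{span}(B)$, and $\operatorname{var}(b^{\mathrm T}Z_\tau)\le C$ for every unit vector $b$. Also $|\hat z_\tau-z_\tau|\le4\max_{b\in\mathcal V}|m_{\tau,b}-b^{\mathrm T}z_\tau|$. A median can deviate only if half of the block averages do. Chebyshev's inequality and a union bound therefore give

$$\operatorname{pr}\big(\max_\tau|\hat z_\tau-z_\tau|>x\big)\le\{Ck/(nx^2)\}^{k/2}.$$

Let $\Lambda$ be the largest least singular value of a matrix formed from $d$ of the $z_\tau$. If all errors are at most $\Lambda/(4\sqrt d)$, the matrix $z$ of selected means has least singular value at least $\Lambda/2$. Let $\bar Z$ be the matrix of averages in Step 3. Since $(I-\hat P)\bar Z=0$,

$$L(\hat P,B)=2\|(I-\hat P)B\|_F^2\le8\Lambda^{-2}\|\bar Z-z\|_F^2.$$

The loss never exceeds $2d$, so

$$E(L\mid\text{Step 1})\le\frac{Cp}{n\Lambda^2}+2d\min\Big\{1,\Big(\frac{Ck}{n\Lambda^2}\Big)^{k/2}\Big\}.\tag{8}$$

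As $2\le k\le Cp$, the right side is at most $Cp/(n\Lambda^2)$.

It remains to bound $\Lambda$ from below. We have $\|g_t(X)-g_{t'}(X)\|_4\le C|t-t'|$. By induction in (3), moving the frequencies in (C3) to their nearest net points changes each $\mu_\tau$ by at most $C(K,\bar w)\delta$. For small $\delta$, some $d$ fixed candidates therefore give a matrix of vectors $\mu_\tau$ with least singular value at least $1/(2K)$.

For these candidates, $D_\tau z_\tau-\mu_\tau$ lies in the $d$-dimensional space $\operatorname{span}(B)$. Lemma 3, applied to each of its $d$ coordinates, gives $E|D_\tau z_\tau-\mu_\tau|^2\le C/N_w$. Outside an event of probability $C/N_w$, we thus have $\Lambda^{-1}\le4K\max D_\tau$, the maximum being over these $d$ candidates. Since $ED_\tau^2\le C\lambda^w$, taking expectations in (8) completes the proof. ∎

### A.3. Information bounds

The first lemma bounds conditional means in normal noise, with a constant that is free of the dimension.

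**Lemma 4.** *Let $\mu$ be a probability measure and $\nu$ a finite signed measure on the ball of radius $b$ in a Euclidean space. Put $L_\nu(y)=\int\exp(\theta^{\mathrm T}y-|\theta|^2/2)\,d\nu(\theta)$, and define $L_\mu$ likewise. For standard normal $y$,*

$$E(L_\nu^2/L_\mu)\le e^{3b^2/2}\iint e^{3\theta^{\mathrm T}\theta'}d\nu(\theta)\,d\nu(\theta').$$

*In particular, let $|\theta|\le b$, let $f$ be bounded, and let $\epsilon$ be standard normal and independent of $(f,\theta)$. If $(f',\theta')$ is an independent copy of $(f,\theta)$, then*

$$E\{E(f\mid\theta+\epsilon)\}^2\le e^{3b^2/2}E\big(ff'e^{3\theta^{\mathrm T}\theta'}\big).\tag{9}$$

*Proof.* Let $\bar\theta$ be the mean of $\mu$. Jensen's inequality gives $L_\mu(y)\ge\exp(\bar\theta^{\mathrm T}y-b^2/2)$, so $\|1/L_\mu\|_2\le e^{3b^2/2}$.

The Ornstein–Uhlenbeck operator with correlation $3^{-1/2}$ is a contraction from Gaussian $L^2$ to $L^4$ (Nelson, 1973). It maps $\int\exp(\sqrt3\,\theta^{\mathrm T}y-3|\theta|^2/2)\,d\nu$ to $L_\nu$. The squared $L^2$ norm of the former function is the double integral in the statement, which therefore bounds $\|L_\nu\|_4^2$. The Cauchy–Schwarz inequality gives the first claim. For (9), let $\mu$ be the law of $\theta$ and put $d\nu=E(f\mid\theta)\,d\mu$. ∎

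The next lemma bounds the Fisher information of a mixture by the information in a single observation given the others.

**Lemma 5.** *Let $O_1,O_2,\dots$ be independent and identically distributed given a random element $A$. Let $s_i=s(O_i,A)$ be square integrable with $E(s_i\mid A)=0$, and put*

$$I_k=E\{E(s_1\mid O_1,\dots,O_k)\}^2,\qquad J_k=E\Big\{E\Big(\sum_{i\le k}s_i\Bigm| O_1,\dots,O_k\Big)\Big\}^2.$$

*Then $J_n\le6nI_{2n}$.*

*Proof.* Both sequences are nondecreasing by Jensen's inequality. Fix $k\ge2$, and let $a$ and $b$ be the conditional means of $s_1$ and $s_2$ given $O_1,\dots,O_k$. Define $a'$ like $a$ with $O_2$ omitted, and $b'$ like $b$ with $O_1$ omitted.

We have $E(ab')=E(s_1b')=0$, and likewise $E(a'b)=0$. Given $(A,O_3,\dots,O_k)$, the variables $a'$ and $b'$ are independent and identically distributed, so $E(a'b')\ge0$. Hence

$$E(ab)\le E\{(a-a')(b-b')\}\le E(a-a')^2=I_k-I_{k-1}.$$

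It follows that $J_k\le kI_k+k^2(I_k-I_{k-1})$. Some $k\in(n,2n]$ has $I_k-I_{k-1}\le I_{2n}/n$, and for this $k$ we obtain $J_n\le J_k\le6nI_{2n}$. ∎

We now put a prior on $A$. Let $m=\lfloor q/r\rfloor$, and choose $r$ disjoint blocks of $m$ response coordinates. Column $j$ of $A$ has entries $\sigma_{js}/\sqrt m$ on block $j$ and is zero elsewhere, where the $\sigma_{js}$ are independent random signs. The columns are exactly orthonormal.

Let $\mathcal D$ denote the $n$ observations. Given $\mathcal D$, let $(\sigma',U_1',\dots,U_n')$ be an independent copy of $(\sigma,U_1,\dots,U_n)$. Define the overlaps

$$R_j=\frac1m\sum_{s=1}^m\sigma_{js}\sigma_{js}',\qquad Q_j=\frac1m\sum_{i=1}^nU_{ij}U_{ij}'.$$

Write $R^-$ and $Q^-$ for the overlaps obtained by conditioning on only part of $\mathcal D$. The mean of a monomial in the overlaps is a positive multiple of a sum of terms $E\{E(f\mid\mathcal D)\}^2$. So for entire functions $\Psi$ with nonnegative Taylor coefficients,

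$$E\Psi(R^-)\le E\Psi(R),\qquad E\Psi(Q^-)\le E\Psi(Q).\tag{10}$$

**Lemma 6.** *Suppose that $\rho=n/m\le1$ and that $\omega$ is admissible. For all integers $l\ge1$ and $t\ge0$,*

$$\|R_j\|_l\le C_{l,t}\big(m^{-1/2}+\rho^{\min(\omega_j,t)}\big).\tag{11}$$

*If also $\rho\le c$, then $\|R_j\|_2\le Cm^{-1/2}$ whenever $\omega_j=\infty$. The constants depend on the link only through $K$ and $r$.*

*Proof.* We may take $l$ even. We first bound $R_j$ by $Q_j$.

Let $S$ be a set of $k\le l$ coordinates in block $j$, and put $\sigma_S=\prod_{s\in S}\sigma_{js}$. Remove these coordinates from all $n$ responses. Given the remaining data, their signs are uniform and independent of the $U_i$. The removed data are standard normal noise plus a vector of squared length at most $lK^2$. By (9), applied conditionally, and then (10),

$$E\{E(\sigma_S\mid\mathcal D)\}^2\le C\,E\sinh^k(3Q_j^-)\le C\,E\sinh^k(3Q_j)\le C\|Q_j\|_l^k.$$

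The last step uses $|Q_j|\le K^2$. In the expansion of $R_j^l$, at most $Cm^{(l+k)/2}$ tuples have exactly $k$ indices of odd multiplicity. Therefore

$$\|R_j\|_l\le C_l(m^{-1/2}+\|Q_j\|_l).\tag{12}$$

We next bound $Q_j$ by $R$. For integers $b\ge1$, put

$$\Psi_{j,b}(z)=\sum_\kappa\frac{3^{|\kappa|}}{\kappa!}E(M_{\kappa+be_j}^2)\,z^\kappa.$$

The coefficients are nonnegative, and their sum is at most $K^{2b}e^{3K^2}$.

A term in the expansion of $m^lEQ_j^l$ has the form $E\{E(\prod_{i\in I}U_{ij}^{b_i}\mid\mathcal D)\}^2$, where $I$ is a set of distinct indices. Remove the responses $Y_i$, $i\in I$. Given the remaining data, the corresponding $U_i$ and $\sigma$ are mutually independent, and the law of $\sigma$ does not involve the $X_i$ with $i\in I$. By (9) and (10), the term is at most

$$C\,E\prod_{i\in I}\Psi_{j,b_i}(R^-)\le C\,E\prod_{i\in I}\Psi_{j,b_i}(R)\le C\|\Psi_{j,1}(R)\|_l^k,$$

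where $k$ counts the indices with $b_i=1$. At most $Cn^{(l+k)/2}$ tuples have a given $k$. Hence $\|Q_j\|_l\le C_l\{n^{1/2}/m+\rho\|\Psi_{j,1}(R)\|_l\}$. Combining this with (12) gives

$$\|R_j\|_l\le C_l\big\{m^{-1/2}+\rho\|\Psi_{j,1}(R)\|_l\big\}.\tag{13}$$

We prove (11) by induction on $t$, for all $l$ at once. The case $t=0$ is trivial. By (6), every monomial $R^\kappa$ in $\Psi_{j,1}$ has $\omega\cdot\kappa\ge\omega_j-1$. Keep $\min(|\kappa|,t)$ of its factors and bound the others by 1. The weights of the retained factors, each capped at $t$, sum to at least $\min(\omega_j-1,t)$. Hölder's inequality and the induction hypothesis give

$$\|R^\kappa\|_l\le C\big(m^{-1/2}+\rho^{\min(\omega_j-1,t)}\big),$$

uniformly in $\kappa$. Substitution in (13) proves (11) for $t+1$.

Finally, let $x$ be the largest $\|R_j\|_2$ among the coordinates of infinite weight. For such $j$, every monomial of $\Psi_{j,1}$ has a factor of infinite weight. So (13) gives $x\le C(m^{-1/2}+\rho x)$, which proves the last claim. ∎

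**Lemma 7.** *Let $\omega$ be admissible for two links $\eta_0,\eta_1$ bounded by $K$, and let $w\in\{1,2,\dots,\infty\}$. Suppose that the differences $\Delta_\kappa$ of their moments $M_\kappa$ vanish whenever $\omega\cdot\kappa<w$. Put*

$$\Gamma=\sum_\kappa\frac{3^{|\kappa|}}{\kappa!}E\Delta_\kappa^2<\infty.$$

*Let $\mathrm{TV}$ be the total variation distance between the two laws of $\mathcal D$ under the prior on $A$. Then $\mathrm{TV}^2\le C\Gamma n$. If $n\le cq$, then also*

$$\mathrm{TV}^2\le C\Gamma\big(N_w+N_w^{1/2}+n/q\big),$$

*where $N_\infty=0$. The constants depend only on $K,r$ and $w$.*

*Proof.* For $0<\pi<1$, let $\eta_\pi=(1-\pi)\eta_0+\pi\eta_1$. The vector $\omega$ is admissible for $\eta_\pi$. Let $s_i$ be the score for $\pi$ from observation $i$ when $A$ is known. It is bounded, and $J_n$ in Lemma 5 is the Fisher information for $\pi$ in $\mathcal D$. Integrating the derivative of the density over $\pi$ gives

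$$\mathrm{TV}^2\le\sup_\pi J_n\le6n\sup_\pi I_{2n}.$$

Condition on $X_1$ and on the other $2n-1$ observations. The conditional mean of $s_1$ given all $2n$ observations is $L_\nu(Y_1)/L_\mu(Y_1)$. Here $\mu$ is the conditional law of $AU_1$, and $\nu$ is formed in the same way with $\eta_1-\eta_0$ in place of the law of $U_1$. Lemma 4 and (10) give

$$I_{2n}\le C\sum_\kappa\frac{3^{|\kappa|}}{\kappa!}E(\Delta_\kappa^2)\,E(R^\kappa),\tag{14}$$

where $R$ now refers to $2n$ observations, so that $\rho=2n/m$. The first claim follows from $|R_j|\le1$.

Suppose that $\Delta_\kappa\ne0$. Then $\omega\cdot\kappa\ge w$. One of the two moments is nonzero, so (6) gives $\omega_j\le1+\omega\cdot(\kappa-e_j)$ whenever $\kappa_j\ge1$. Together, these inequalities yield

$$\omega\cdot(\kappa-e_j)\ge(w-1)/2\qquad\text{whenever }\kappa_j\ge1.\tag{15}$$

If $w=\infty$, then $R^\kappa$ has at least two factors of infinite weight, and Lemma 6 gives $ER^\kappa\le C/m$.

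Let $w<\infty$. If $|\kappa|\le w+1$, apply Hölder's inequality and (11) with $t=w$, and multiply out. The term with no factor $m^{-1/2}$ is at most $\rho^w$. A term with exactly one is at most $m^{-1/2}\rho^{(w-1)/2}$, by (15). Every other term is at most $1/m$. If $|\kappa|>w+1$, keep any $w+1$ factors; the same bounds hold because every weight is at least 1. Thus

$$n\,ER^\kappa\le C\big\{n\rho^w+(n\rho^w)^{1/2}+\rho\big\},$$

uniformly in $\kappa$. Since $\rho\le Cn/q$ and $n\rho^w\le CN_w$, substitution in (14) completes the proof. ∎

### A.4. Proofs of Theorems 1 and 3 and Corollary 1

*Proof of Theorem 1.* If $w<\infty$, there are bounded labels on a tree with $w$ edges for which (4) takes different values under the two links. Neither value depends on $A$ or $q$. Lemma 3 and Chebyshev's inequality give $\mathcal R_{n,q}\le C/N_w$, which proves the first limit.

An orthogonal transformation of a signal is absorbed into $A$, so we may apply Lemma 2 and then Lemma 7. The remaining limits follow from $\mathcal R_{n,q}\ge1-\mathrm{TV}$. ∎

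*Proof of Theorem 3: upper bounds.* Let $W<\infty$. Conditions (C1) and (C2) hold in model (1), so we verify (C3) with $w=W$.

Take frequencies $t_i=Bs_i$ with $s_i\in\mathbb R^d$, and let $\varphi$ be the standard normal density on $\mathbb R^d$. For $u\in\mathbb R^d$,

$$u^{\mathrm T}B^{\mathrm T}\mu_\tau=-\int G_T(v)\,\partial_u(g_{s_0}\varphi)(v_0)\prod_{i\ge1}(g_{s_i}\varphi)(v_i)\,dv.\tag{16}$$

This expression does not depend on $p,q,A$ or $B$. If it vanishes for all frequencies, uniqueness of Fourier transforms shows that the distributional derivative of $G_T$ in $v_0$ along $u$ is zero. If this happens for all rooted trees with at most $W$ edges, then $u\perp\mathcal S_W$, so $u=0$. Hence some $d$ of the vectors $B^{\mathrm T}\mu_\tau$ are linearly independent. This proves (C3), and Theorem 2 applies.

For (ii), omit Step 1. Use as candidates

$$Z=g_a(Y)\{Xg_t(X)-\nabla g_t(X)\},$$

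where $t\in\mathcal T$ and $a$ ranges over the analogous net in $\mathbb R^q$. For $a=As$, we have $E\{g_a(Y)\mid V\}=e^{-|s|^2/2}E\{g_s(U)\mid V\}$, and these functions determine the link. By (C4) and the preceding Fourier argument, $d$ fixed choices of frequencies give linearly independent means. Rounding them to the nets gives $\Lambda\ge c$ for small $\delta$.

Now (8) holds with $k\le C(p+q)$. If $n\ge C_0(p+q)$ for a large $C_0$, its second term is at most $C(k/n)2^{-k/2}\le C/n$, so the risk is at most $Cp/n$. If instead $2C_0q\le n<C_0(p+q)$, then $p/n\ge c$ and this bound is trivial.

*Lower bounds.* Rotate the covariate indices so that $e_d$ is orthogonal to $\mathcal S_w$ for all $w<W$. For $\xi\in\{-1,1\}^{p-d}$ and $0<\theta\le1/2$, put

$$B_\xi=(e_1,\dots,e_{d-1},\beta_\xi),\qquad\beta_\xi=(1-\theta^2)^{1/2}e_d+\frac{\theta}{(p-d)^{1/2}}\sum_{i>d}\xi_ie_i.$$

The weights of Section 3.1 are admissible for every link $\eta(\cdot\mid B_\xi^{\mathrm T}x)$. By Proposition 1(i), the moments with $\omega\cdot\kappa<W$ do not depend on $\xi$. Thus Lemma 7 applies with $w=W$, and with the same prior for all $\xi$.

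If $\xi$ and $\xi'$ differ in one coordinate, (C4) gives

$$|\Delta_\kappa|\le C|\kappa|K^{|\kappa|}\,|(\beta_\xi-\beta_{\xi'})^{\mathrm T}X|.$$

Hence $\Gamma\le C\theta^2/(p-d)$, and

$$\mathrm{TV}^2\le C\theta^2(N+1)/(p-d).$$

Here we may take $N=N_W$ if $W<\infty$, using the first bound of Lemma 7 when $n>cq$. If $W=\infty$, we may take $N=0$ for $n\le cq$, and $N=n$ always. Choose $\theta^2=c\min\{1,(p-d)/(N+1)\}$, so that $\mathrm{TV}\le1/2$.

The $(d,i)$ entry of $B_\xi B_\xi^{\mathrm T}$ has sign $\xi_i$, and its square is at least $3\theta^2/\{4(p-d)\}$. Under uniform $\xi$ and the prior on $A$, any estimator gets each of these signs wrong with probability at least $1/4$. Summing over $i$, as in Assouad's lemma, gives $\mathcal M_{n,p,q}\ge3\theta^2/16$. Since $p-d\ge p/(d+1)$, this proves the lower bounds in (i) and (ii).

For (iii), we may assume $n\le m$. Let $\alpha_j$ be column $j$ of $A$. Under the prior,

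$$E(\alpha_j^{\mathrm T}\hat a)^2\le E\|E(\alpha_j\alpha_j^{\mathrm T}\mid\mathcal D)\|_F\le\|R_j\|_2.$$

Apply (11) with $t=1$ and sum over $j$. ∎

*Proof of Corollary 1.* The argument following (16) also works with polynomial labels. Indeed, if (16) vanishes for all of them, then so does every Hermite coefficient of $G_T$ of positive degree in $u^{\mathrm T}v_0$. So some $d$ trees with at most $W$ edges, labelled by fixed polynomials in $B^{\mathrm T}x$ of degree at most $k_0$, give linearly independent vectors $\mu_\tau$.

Form the matrix of all $\mu_\tau$ for trees with at most $W$ edges whose labels are monomials in $x$ of degree at most $k_0$. It has at most $Cp^{k_1}$ columns, where $k_1=k_0(W+1)$, and its column space is $\operatorname{span}(B)$. The fixed polynomials have bounded coefficients in these monomials, so the $d$th singular value of this matrix is at least $cp^{-k_1/2}$.

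By Lemma 3, each entry can be estimated from half of the sample with mean squared error at most $C/N_W$. The leading $d$-dimensional left singular space $\tilde S$ of the estimated matrix is therefore consistent when $N_W/p^{2k_1+1}\to\infty$.

Run Steps 1–3 on the other half, with the net $\mathcal T$ taken inside $\tilde S$. There are now boundedly many candidates. Ordinary averages can thus be used in Step 2, since they satisfy $E\max_\tau|\hat z_\tau-z_\tau|^2\le Cp/n$. With probability tending to one, the net contains points within $2\delta$ of the frequencies $Bs_i$ that verify (C3). On that event, the proof of Theorem 2 bounds the conditional risk by $Cp/N_W$. ∎

## References

Bruna, J. & Hsu, D. (2025). Survey on algorithms for multi-index models. arXiv:2504.05426.

Cai, T. T. & Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Ann. Statist.* **46**, 60–89.

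Chen, K. & Ma, Y. (2017). Analysis of double single index models. *Scand. J. Stat.* **44**, 1–20.

Damian, A., Pillaud-Vivien, L., Lee, J. D. & Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. *Proc. 37th Conference on Learning Theory*.

Diakonikolas, I., Iakovidis, G., Kane, D. M. & Zarifis, N. (2025). Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525.

El Alaoui, A. & Jordan, M. I. (2018). Detection limits in the high-dimensional spiked rectangular model. *Proc. 31st Conference on Learning Theory*.

Hotelling, H. (1936). Relations between two sets of variates. *Biometrika* **28**, 321–377.

Iaci, R., Yin, X. & Zhu, L. (2016). The dual central subspaces in dimension reduction. *J. Multivariate Anal.* **145**, 178–189.

Kong, W. & Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Adv. Neural Inf. Process. Syst.* **31**.

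Lelarge, M. & Miolane, L. (2019). Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Related Fields* **173**, 859–929.

Li, K.-C., Aragon, Y., Shedden, K. & Thomas Agnan, C. (2003). Dimension reduction for multivariate response data. *J. Am. Stat. Assoc.* **98**, 99–109.

Lin, Q., Li, X., Huang, D. & Liu, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. *Ann. Statist.* **49**, 1–20.

Lugosi, G. & Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.* **19**, 1145–1190.

Montanari, A. & Wein, A. S. (2025). Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. *Probab. Theory Related Fields* **191**, 181–233.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* **12**, 211–227.

Rush, C., Skerman, F., Wein, A. S. & Yang, D. (2023). Is it easier to count communities than find them? *Proc. 14th Innovations in Theoretical Computer Science Conference*.

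Xia, Y. (2008). A semiparametric approach to canonical analysis. *J. R. Stat. Soc. Ser. B* **70**, 519–543.

Yin, X. & Cook, R. D. (2002). Dimension reduction for the conditional $k$th moment in regression. *J. R. Stat. Soc. Ser. B* **64**, 159–175.

Yuan, G., Xu, M., Kpotufe, S. & Hsu, D. (2023). Efficient estimation of the central mean subspace via smoothed gradient outer products. arXiv:2312.15469.

Zhu, Y. & Zeng, P. (2006). Fourier methods for estimating the central subspace and the central mean subspace in regression. *J. Am. Stat. Assoc.* **101**, 1638–1651.
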